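# Four Training Examples Force the Worst-Case Rate of the Hyperpass Primal SVM Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hyperpass algorithm of Do and Artières trains a linear SVM to accuracy $\epsilon$ in $O(1/\lambda\epsilon)$ iterations. It combines cutting planes, the whole subdifferential at the current solution, and an exact line search. We show that this bound is tight even on a fixed, nondegenerate training set. For every small enough $\lambda$, there is an open family of bounded four-example training sets in $R^4$, each of which requires $\Omega(1/\lambda\epsilon)$ iterations for all small $\epsilon$. On an open family in $R^3$, the algorithm finds an $\epsilon$-solution in $O(\log(1/\epsilon))$ iterations but needs $\Omega(1/\lambda\epsilon)$ iterations to stop. Finally, under the usual rule for ties, storing any fixed number of past cutting planes does not improve the worst-case rate.

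## 1 Introduction

Large linear Support Vector Machines (SVMs) are often trained by minimizing the primal objective directly. Subgradient methods [1] and cutting plane methods [2,3] do so by linearizing the hinge loss. For bounded data and regularization parameter $\lambda$, cutting plane methods reach accuracy $\epsilon$ within $O(1/\lambda\epsilon)$ iterations.

The objective is piecewise quadratic, and some solvers exploit this. OCAS [4] adds an exact line search. Hyperpass [5] also uses the whole subdifferential at the point where the line search stops, so that its model equals the objective around that point. Its convergence proof gives the same $O(1/\lambda\epsilon)$ bound, but does not use this exact local model at all.

One might therefore expect a much better result. The line search lands on margin hyperplanes, and the local model can keep the iterate on them. Once an iterate near the optimum lies on all the optimal hyperplanes, the next iteration ends the computation. This suggests finite termination, or at least a faster rate on each fixed training set in general position.

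In this paper we show that neither holds. Our construction rests on the following ideas.

**Sliding along a polygon.** After rescaling, minimizing the model projects one edge direction of a polytope onto the next. We choose three margin examples whose polytope carries a pentagon with obtuse angles. The algorithm goes around it forever and never lies on the three hyperplanes at once.

**Stalling in a free direction.** A fourth coordinate, which the margin examples do not see, makes the true error decrease as slowly as the gap.

**Larger bundles.** On a longer polygon, a cutting plane is discarded before it becomes useful.

Section 2 recalls the algorithm and earlier lower bounds. Section 3 describes one iteration geometrically. Section 4 gives the four-example construction, and Section 5 treats larger bundles.

## 2 Preliminaries and Related Work

Let $x_i$ be the $i$-th input multiplied by its label, and let $s_i(w)=1-\langle x_i,w\rangle$. The objective is
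$$f(w)=\frac\lambda2\|w\|^2+\frac1N\sum_{i}\max(0,s_i(w)),$$
with minimizer $w^*$ and minimum $f^*$. We work with $F=Nf$, $F^*=Nf^*$ and $\Lambda=N\lambda$.

For a set $I$ of examples, let $L_I=\sum_{i\in I}s_i$. We call $I$ *admissible* at $w$ if it contains every $i$ with $s_i(w)>0$ and no $i$ with $s_i(w)<0$. Then $L_I$ is a cutting plane at $w$. The maximum of these planes is the *local model* at $w$, which is the bound obtained from the whole subdifferential.

Hyperpass starts from $w_0=\tilde w_0=0$, $v_0=0$ and $\ell_0=0$. Iteration $t\ge1$ is as follows.

1. Choose $I_{t-1}$ admissible at $\tilde w_{t-1}$. Let $R_t$ be the maximum of $L_{I_{t-1}}$, $\ell_{t-1}$ and the local model at $w_{t-1}$.
2. Let $\tilde w_t$ minimize $\frac\Lambda2\|w\|^2+R_t(w)$, and let $Nv_t$ be the minimum. Put $\xi_t=R_t(\tilde w_t)$ and define the *aggregated plane* $\ell_t(w)=\xi_t-\Lambda\langle\tilde w_t,w-\tilde w_t\rangle$.
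3. Let $w_t$ minimize $F$ on the line through $w_{t-1}$ and $\tilde w_t$. Stop if $f(w_t)-v_t<\epsilon$.

The three parts of $R_t$ correspond to $g^1_t,g^2_t,g^3_t$ in [5]. The quadratic program (16) of [5] also includes the zero plane. We will always have $\xi_t\ge0$, so our results hold with or without it. The shrinking method of [5] is exact and does not affect the iterates.

The closest earlier results are those of Zhang, Saha and Vishwanathan [6,7], who proved $\Omega(1/\epsilon)$ bounds for cutting plane methods without primal line search or local model. For the method that keeps all planes, their training set grows as $\epsilon$ decreases. For the method that keeps one new plane and one aggregated plane, they give a fixed training set. That set is one-dimensional, so a single primal line search solves it. They also give a different algorithm that needs $O(1/\sqrt{\lambda\epsilon})$ iterations. Like theirs, our lower bounds concern particular methods and not all SVM solvers.

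The reason why aggregation can be slow is classical. As in the zigzagging of the Frank–Wolfe method [8,9], the weight of an early, wrong plane decays only like $1/t$. Our task is to show that the line search and the local model never remove this weight. In the other direction, Lin and Zhang [10] prove linear convergence, under quadratic growth, for a proximal bundle method that stores at least as many planes as the objective has smooth pieces.

## 3 The Algorithm Seen from the Optimum

Both constructions depend on a small parameter $\delta$. We write $o(1)$ for a quantity that tends to $0$ with $\delta$, uniformly in $t$, in $\lambda$ and in the allowed data. We write $o(r)$ for $o(1)\,r$. All claims are for small enough $\delta$.

Suppose that examples $1,\dots,n$ are the ones on the margin at $w^*$, that $x_1,\dots,x_n$ form a basis of a subspace $V$, and that the whole space is $V\times R$. Let $J=\{i:s_i(w^*)>0\}$, and suppose that the optimality condition reads
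$$\Lambda w^*=\sum_{i\in J}x_i+\sum_{i=1}^n\alpha_ix_i,\qquad 0<\alpha_i<1 .$$
We use the variable $u=w^*-w$, and likewise $u_t$ and $\tilde u_t$. The last coordinate of $u_t$ is $y_t$.

Put $L^*=L_J+\sum_{i=1}^n\alpha_is_i$. Then $\frac\Lambda2\|w\|^2+L^*=F^*+\frac\Lambda2\|u\|^2$. For $\sigma\subseteq\{1,\dots,n\}$,
$$L_{J\cup\sigma}-L^*=\langle a_\sigma,u\rangle,\qquad a_\sigma=\sum_{i\in\sigma}x_i-\sum_{i=1}^n\alpha_ix_i .$$
We call the vectors $a_\sigma$ *slopes*, and define
$$h(u)=\max_\sigma\langle a_\sigma,u\rangle,\qquad F^\circ=F^*+\frac\Lambda2\|u\|^2+h(u),\qquad Q(u)=h(u)+\Lambda\|u\|^2 .$$
We have $F^\circ\le F$, with equality wherever the non-margin examples have the same signs $s_i$ as at $w^*$. If such a point minimizes $F^\circ$ on a line, it also minimizes $F$ there.

The polytope $B=\{z\in V:h(z)\le1\}$ has two vertices on each of the $n$ lines where all but one of the $\langle x_i,z\rangle$ vanish. Any two vertices on different lines span an edge. The *slopes of* a vertex or an edge are the slopes that equal $1$ on it.

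Suppose that the non-margin examples have their optimal signs at $w$. If the $V$-part of $u$ lies on the open ray through a vertex, the local model consists of the slopes of that vertex. If it lies in the open cone over an edge, the local model consists of the slopes of that edge.

An affine function $\ell$ with $\ell(w^*)<L^*(w^*)$ can be written as
$$\ell-L^*=-r\,(1+\Lambda\langle Z,u\rangle),\qquad r>0,\quad Z=(z,\omega)\in V\times R .$$
We call $(r,z,\omega)$ its *state*. If $\ell_t$ has state $(r_t,z_t,\omega)$, then
$$\tilde u_t=r_t(z_t,\omega),\qquad N(f^*-v_t)=r_t+\tfrac\Lambda2\|\tilde u_t\|^2\ge r_t. \tag{1}$$

In these variables, step 2 is a projection, much as in the relaxation method for linear inequalities [11].

**Lemma 1.** *Consider a model made of a plane $\ell$ with state $(r,z,\omega)$ and the planes with slopes in a set $\mathcal A$. Suppose that some $p\in V$ has $\langle a,p\rangle\ge1$ for all $a\in\mathcal A$. Suppose also that $r,\|z\|,\|p\|=O(1)$ and $\Lambda,\Lambda\omega^2=o(1)$.*

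*Then the new aggregated plane has state $(r',z',\omega)$, where $z'$ is the projection of $z$ onto $\{\langle a,\cdot\rangle\le-\theta\ \ \forall a\in\mathcal A\}$ for some $\theta\in[1,1+o(1)]$. If $z-z'=\sum_a\mu_aa$ with multipliers $\mu_a\ge0$ of sum $\mu$, then*
$$1/r'=1/r+\Lambda\mu. \tag{2}$$
*At the minimizer, $\ell$ and the planes with $\langle a,z'\rangle=-\theta$ attain the maximum.*

*Proof.* For $\theta\in[1,2]$, define $z'$ as the projection and $r'$ by (2), and put $Z'=(z',\omega)$. The feasible set contains $-2p$, so $z'$ is bounded. Both $z'$ and $\mu=-\langle z-z',z'\rangle/\theta$ are continuous in $\theta$. By the intermediate value theorem, some $\theta$ satisfies $\theta=1+\Lambda r'\|Z'\|^2$, and then $\theta=1+o(1)$.

Subtract $L^*$ from all planes and evaluate them at $u=r'Z'$. Those of $\mathcal A$ are at most $-r'\theta$, with equality when $\langle a,z'\rangle=-\theta$. The plane $\ell$ gives
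$$-r\big(1+\Lambda r'(\|Z'\|^2-\mu\theta)\big)=-r\theta(1-\Lambda r'\mu)=-r'\theta .$$
Give $\ell$ the weight $r'/r$ and each slope $a$ the weight $\Lambda r'\mu_a$. These weights sum to $1$, and the weighted gradient is $-\Lambda r'Z'$. It cancels the gradient of $\frac\Lambda2\|u\|^2$. So $r'Z'$ is the minimizer, and the minimum is $F^*-r'-\frac\Lambda2\|r'Z'\|^2$. ∎

**Lemma 2.** *Let $[P,P']$ be an edge of $B$ and $D=P'-P$. Suppose that $z+\theta P=AD+\nu$, where $\nu$ is a nonnegative combination of the slopes of the edge. Let $\mathcal A$ consist either of the slopes of the edge or, if $A\ge0$, of the slopes of $P$. Then $z'=-\theta P+AD$, and $\mu$ is the sum of the coefficients of $\nu$.*

*Proof.* Every slope of $P$ has $\langle a,D\rangle\le0$, with equality for the slopes of the edge. So $z'$ is feasible, and $z-z'=\nu$ is a nonnegative combination of tight constraints. ∎

**Lemma 3.** *Let $\tilde u=r(z',\omega)$, where $z'=-\theta P+AD$, $\theta\ge1$, $A>0$ and $\Lambda\|\tilde u\|^2=o(r)$. Let $u$ have $V$-part $r(\beta P+\beta'P')$ with $\beta>0$ and $\beta'\ge0$, and let $Q(u)\le r$. Define the kink*
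$$k=u+\eta(\tilde u-u),\qquad \eta=\frac{\beta}{\beta+\theta+A}.$$

*(i) The $V$-part of $k$ is on the open ray through $P'$. Moreover $h(k)\le h(u)$ and $Q(k)\le Q(u)+o(r)$. If $\beta'=0$, then $h(k)\le\frac A{1+A}h(u)$.*

*(ii) $F^\circ$ decreases strictly from $u$ to $k$. At any $u'\in[k,\tilde u)$, its derivative in the direction $\tilde u-u'$ is $r\,h(z')-Q(u')+o(r)$.*

*In particular, if $Q(u)\le(h(z')-0.05)\,r$, then $k$ minimizes $F^\circ$ on the line.*

*Proof.* The coefficient of $P$ vanishes at $k$. Before $k$, the function $h$ is the sum of the two coefficients, so its derivative along $\tilde u-u$ is $-h(u)-\theta r$. If $\beta'=0$, then $h(k)=\eta Ar$. Together with $\|k\|^2\le\|u\|^2+\|\tilde u\|^2$, this gives (i).

On the segment, the derivative of the quadratic term is at most $\Lambda\langle\tilde u,\tilde u-u\rangle$, which is $o(r)$ by the Cauchy–Schwarz inequality. So $F^\circ$ decreases up to $k$. On $[k,\tilde u]$ the function $h$ is linear, and the derivative in (ii) equals $h(\tilde u)-Q(u')+\Lambda\langle u',\tilde u\rangle$. The last term is $o(r)$. ∎

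## 4 A Training Set with Four Examples

Let
$$b_1=(-2,2,10),\quad b_2=(0,3,18),\quad b_3=(0,0,48),\quad b_4=(1,-2,-55).$$

**Theorem 1.** *There are absolute constants $\delta,c>0$ with the following property. Let $0<\lambda\le\delta$. Let $x_i=(b_i',0)$ for $i\le3$ and $x_4=(b_4',\zeta)$, where $\|b_i'-b_i\|\le\delta$ for all $i$ and $\zeta^2\le\delta\lambda$. Then, for any admissible choices $I_t$ and all $t\ge0$:*

*(a) $f^*-v_t\ge\dfrac1{2+32\lambda t}$.*

*(b) $f(w_t)-f^*\ge c\,\min\Big(\dfrac{\zeta^2}\lambda,\ \dfrac1{1+\lambda t}\Big)$.*

*(c) If $\zeta=0$, then $f(w_t)-f^*\le2^{-t}$.*

By (a), for $\epsilon\le1/4$ the algorithm cannot stop before iteration $1/(64\lambda\epsilon)$. If $\delta\lambda/2<\zeta^2<\delta\lambda$, then by (b) it needs $\Omega(1/\lambda\epsilon)$ iterations even to reach an $\epsilon$-solution, for all $\epsilon$ below an absolute constant.

The algorithm is invariant under orthogonal transformations, and the images of these last training sets form an open subset of $(R^4)^4$. The case $\zeta=0$ gives an open subset of $(R^3)^4$ that does not depend on $\lambda$. Dividing the inputs by $56$ and $\lambda$ by $56^2$ puts the data in the unit ball without changing any value of $f(w_t)$ or $v_t$.

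The rest of this section proves the theorem. We take $\zeta\ge0$. Numerical values are the limits as $\delta\to0$, so they hold up to $o(1)$. Decimals are rounded values of rational numbers.

### 4.1 Building the Pentagon

We have $b_4+\frac12b_1+\frac13b_2+\frac{11}{12}b_3=0$, and the vector $(-9,10,1)/48$ has inner product $1$ with $b_1,b_2,b_3$. These three vectors are independent. Hence Section 3 applies with $n=3$, $J=\{4\}$ and $\alpha=(\frac12,\frac13,\frac{11}{12})$. The last coordinate of $w^*$ is $y_0=\zeta/\Lambda$.

The state of $\ell_0=0$ is
$$r_0=s_4(w^*)=\tfrac{11}4,\qquad z_0=\tfrac1{132}(-9,10,1),\qquad\omega=\frac{\zeta}{\Lambda r_0}.$$
Thus $\Lambda\omega^2=o(1)$. The slopes are $a_\sigma=b_4+\sum_{i\in\sigma}b_i$:
$$\begin{aligned}a_\emptyset&=(1,-2,-55),&a_1&=(-1,0,-45),&a_2&=(1,1,-37),&a_{12}&=(-1,3,-27),\\a_3&=(1,-2,-7),&a_{13}&=(-1,0,3),&a_{23}&=(1,1,11),&a_{123}&=(-1,3,21).\end{aligned}$$

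Write $S(z)=(\langle x_i,z\rangle)_{i\le3}$. The vertices of $B$ are the points $P_1,\dots,P_5$ of Table 1 and the point $-P_5/11$. Indices are taken modulo $5$. Edge $j$ is $[P_j,P_{j+1}]$, and $D_j=P_{j+1}-P_j$. The key property is
$$D_{j-1}=c_jD_j+\nu_j, \tag{3}$$
where $c_j>0$ and $\nu_j$ is a positive combination of the two slopes of edge $j$.

**Table 1.** The pentagon

| $j$ | $P_j$ | $S(P_j)$ | $c_j$ | $\nu_j$ | $\bar A_j$ | $h(-P_j)$ | $\langle b_4,P_j\rangle$ |
|---|---|---|---|---|---|---|---|
| 1 | $(1,0,0)$ | $(-2,0,0)$ | $\frac14$ | $\frac{41}{128}a_2+\frac{135}{128}a_{23}$ | 0.27 | 1 | 1 |
| 2 | $(\frac12,\frac12,0)$ | $(0,\frac32,0)$ | $\frac15$ | $\frac7{80}a_{12}+\frac9{80}a_{123}$ | 0.26 | $\frac12$ | $-\frac12$ |
| 3 | $(-1,0,0)$ | $(2,0,0)$ | $\frac12$ | $\frac3{32}a_1+\frac{45}{32}a_{13}$ | 0.64 | 1 | $-1$ |
| 4 | $(-1,-1,0)$ | $(0,-3,0)$ | $\frac47$ | $\frac5{14}a_3+\frac{11}{14}a_{13}$ | 1 | 2 | 1 |
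| 5 | $(-\frac14,-\frac32,\frac14)$ | $(0,0,12)$ | $\frac1{31}$ | $\frac{13}{31}a_3+\frac9{31}a_{23}$ | 0.07 | 11 | $-11$ |

The zeros in $S(P_j)$ are exact. The numbers $\bar A_j$ satisfy $c_j(1+\bar A_{j-1})<\bar A_j$.

Define $M_t$ by $1/r_t=1/r_0+\Lambda M_t$. By (2), a step with multiplier sum $\mu$ adds $\mu$ to $M_t$. Since $L^*=r_0+\Lambda\langle\tilde u_0,u\rangle$ and $r_0-r_t=\Lambda r_0r_tM_t$, we have
$$\xi_t=r_0-r_t+\Lambda\langle\tilde u_0-\tilde u_t,\tilde u_t\rangle\ \ge\ \Lambda r_0r_t\big(M_t-\langle z_t-z_0,z_t\rangle\big) \tag{4}$$
whenever $r_t\le r_0$.

### 4.2 The First Iterations

In the first three iterations $r_t=r_0+o(1)$. In the first two line searches, the quadratic term contributes $o(1)$ to the derivatives.

**Iteration 1.** The only slope is $a_{123}$. Hence $z_1=z_0-\mu_1a_{123}$ with $\mu_1=16/4961$, and $\xi_1=0$ because $\ell_0$ is tight. We have $S(z_0)=\frac4{11}(1,1,1)$ and $S(a_{123})=(218,387,1008)$. So $S(z_1)<0$ and $s_4(\tilde w_1)>0$, which gives $I_1=\{4\}$.

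The line search meets hyperplane 3 first. It stops there, because $\langle a_{12},-a_{123}\rangle=557>0$. The step is $0.112$, and
$$S(u_1)/r_0=(0.2850,\ 0.2240,\ 0),\qquad s_4(w_1)>0 .$$

**Iteration 2.** The slopes are $a_{123},a_{12},a_\emptyset$. The projection is
$$z_2=z_0-\tfrac{53128}{179146}\,a_{123}-\tfrac{20396}{179146}\,a_\emptyset=(0.1145,\,-0.5862,\,0.0416).$$
Indeed, the constraints of $a_{123}$ and $a_\emptyset$ are tight with positive multipliers, and $\langle a_{12},z_2\rangle<-2.9$. We get $M_2=0.410$ and $S(z_2)=(-0.9857,-1.0102,1.9959)$.

The plane $\ell_1$ equals $\gamma L_{\{1,2,3,4\}}$ for some $0<\gamma<1$. Both $\ell_1$ and $L_{\{1,2,3,4\}}$ are tight at $\tilde w_2$, so $\xi_2=0$ exactly. The plane $s_4$ is tight too. Hence $I_2$ is $\{3,4\}$ or $\{3\}$.

The line search crosses hyperplane 2 at step $0.182$ and reaches hyperplane 1 at step $0.224$. The derivative of $h/r_0$ is $-0.058$ between them and $1.21$ afterwards. So the search stops on hyperplane 1, with
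$$S(u_2)/r_0=(0,\,-0.0528,\ 0.4476),\qquad Q(u_2)<0.06\,r_0,\qquad s_4(w_2)>0. \tag{5}$$
The $V$-part of $u_2$ is in the open cone over edge 4.

**The model of iteration 3.** The slopes are $a_3$ and $a_{13}$. If $I_2=\{3\}$, the plane $s_3$ is present as well.

For $\tau\in[0,\frac1{50}]$, consider the model made of these two slopes and the plane
$$(1-\Lambda r_0\tau)\,\ell_2+\Lambda r_0\tau\,s_3 .$$
This plane has state $(r_2+O(\Lambda^2),\ z_2-\tau b_3+o(1),\ \omega)$. Lemma 2 applies with $P=P_4$ and
$$A=0.159-\tfrac{96}7\tau,\qquad\nu=(0.793-\tfrac A4)\,a_3+(1.679+\tfrac A2)\,a_{13}.$$

If $I_2=\{3,4\}$, the true model is the one with $\tau=0$.

If $I_2=\{3\}$, note that at the minimizer $s_3=12r_0A+o(1)$, while the maximum of the planes is $o(1)$ by the identity in (4). Since $A$ changes sign on $[0,\frac1{50}]$, these two values coincide for some $\tau$. For that $\tau$, both $\ell_2$ and $s_3$ are tight, so this point also minimizes the true model.

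In both cases $z_3=-\theta P_4+AD_4$ with $-o(1)\le A\le0.16$. Also $M_3>2.88$ and $\langle z_3-z_0,z_3\rangle<2.3$, so (4) gives $\xi_3>0$. In the second case $s_3(\tilde w_3)=\xi_3$. Hence $A>0$ in both cases.

### 4.3 The Cycle

**Proposition 1.** *Let $t\ge3$ and $j\equiv t+1\pmod 5$. Then:*

*(H1) $z_t=-\theta_tP_j+A_tD_j$, with $\theta_t\in[1,1+o(1)]$ and $0<A_t\le\bar A_j$. Moreover $\xi_t>0$ and $M_t\le2t$.*

*(H2) The $V$-part of $u_t$ is on the open ray through $P_{j+1}$ or, only if $j=2$, in the open cone over edge 3. Moreover $y_t\ge0$, $s_4(w_t)>0$ and $Q(u_t)\le0.9\,r_t$.*

*Proof.* We use induction on $t$. Section 4.2 proves (H1) for $t=3$.

**Minimizing the model.** Let $t\ge4$. First consider only $\ell_{t-1}$ and the local model. By (H2), the latter consists of the slopes of $P_j$ or of edge $j$. By (H1),
$$z_{t-1}+\theta_tP_j=(1+A_{t-1})D_{j-1}+o(1).$$
The vector $D_j$ and the two slopes of edge $j$ form a basis, so the positive coefficients in (3) remain positive. Lemma 2 gives the stated form of $z_t$, with
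$$A_t=c_j(1+A_{t-1})+o(1)\in(0,\bar A_j].$$
Table 1 gives $0<\mu<2$. Hence $M_t\le2t$ and $r_t=(1-o(1))\,r_{t-1}$.

Next, $M_t\ge M_4>3.58$, because iteration 4 has $\mu\ge\frac{22}{31}-o(1)$. Checking the endpoints $A=0$ and $A=\bar A_j$ gives $\|z_t\|^2\le\frac{27}8+o(1)$. As $\|z_0\|<0.103$, we get $\langle z_t-z_0,z_t\rangle<3.57$. By (4), $\xi_t>0$.

It remains to show that $L_{I_{t-1}}$ changes nothing. The point $z_{t-1}$ is in the open cone spanned by $P_j$ and $-P_{j-1}$, and the $V$-part of $u_{t-1}$ is in the closure of that cone. So if $4\in I_{t-1}$, the plane is already part of the local model.

Suppose that $4\notin I_{t-1}$. Then $\langle b_4',z_{t-1}\rangle<0$, because $s_4=r_0+\langle x_4,u\rangle$ and $\zeta\omega\ge0$. By the last column of Table 1, this forces $j=2$ or $j=5$.

- If $j=2$, then $I_{t-1}\supseteq\{1,2\}$, and $S(z_t)=(2A_t,\,-\frac32(1+A_t),\,0)$ has negative sum.
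- If $j=5$, then no entry of $S(z_t)$ is positive.

In both cases $L_{I_{t-1}}(\tilde w_t)\le0<\xi_t$. This proves (H1).

**The line search.** Let $t\ge3$. By (5) or (H2), Lemma 3 applies with $P=P_j$. We first minimize $F^\circ$.

If $j\ne2$, then $h(z_t)\ge h(-P_j)\ge1-o(1)$. The search stops at the kink, and $Q/r$ increases by at most $o(1)$.

If $j=2$, then $\beta'=0$ and
$$0.49\le h(z_t)=\tfrac12+\tfrac32A_t+o(1)\le0.89+o(1).$$
After the kink, the derivative of $h$ along $\tilde u_t-u_{t-1}$ is at least $0.49\,r_t$. At $\tilde u_t$, the derivative of the quadratic term is $o(r_t)$. So the search stops in $[k,\tilde u_t)$. If it passes the kink, the $V$-part of $u_t$ is in the open cone spanned by $P_3$ and $-P_2$. This is the cone over edge 3, since $P_4$ is a negative multiple of $P_2$. In either case the derivative towards $\tilde u_t$ is nonnegative at $u_t$, so Lemma 3(ii) gives $Q(u_t)\le(0.89+o(1))\,r_t$.

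Thus $Q/r\le0.89+o(1)$ at $t=2$ and after each visit to edge 2. At most four other iterations occur before the next visit. Hence $Q(u_t)\le0.9\,r_t$ throughout.

The step lies in $(0,1)$, so $y_t\ge0$. Since $F^\circ$ has not increased, (5) gives $h(u_t)<0.06\,r_0$. As $\langle b_4',\cdot\rangle\ge-12$ on $B$, we obtain
$$s_4(w_t)\ge r_0-12\,h(u_t)>0 .$$
So this point also minimizes $F$ on the line, and (H2) holds. ∎

### 4.4 Convergence Analysis

*Proof of Theorem 1.* For all $t$ we have $M_t\le2t$, and $\Lambda=4\lambda$. Hence
$$r_t\ge\frac1{1/2+8\lambda t}, \tag{6}$$
and (a) follows from (1).

For (b), let $\eta_t$ be the step of iteration $t$. Then $y_t\ge(1-\eta_t)\,y_{t-1}$. In particular $y_2\ge y_0/2$.

Suppose that a search with $t\ge3$ passes the kink. At its endpoint, the quadratic term must cancel a derivative of $h$ of at least $0.49\,r_t$. The $V$-part of that term contributes only $O(\Lambda r_t^2)$. Therefore
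$$\Lambda y_ty_{t-1}\ge r_t/3. \tag{7}$$
Since $\Lambda y_{t-1}^2\le Q(u_{t-1})\le r_t$, it follows that $\Lambda y_t^2\ge r_t/9$.

Now consider a run of consecutive iterations $t\ge3$ that stop at the kink. Put $\rho_t=h(u_{t-1})/r_t\le1$. The formula for the kink gives $1-\eta_t\ge e^{-\rho_t}$. Every search of the run except possibly the first starts on a ray. By Lemma 3(i) and $A_t\le1$, it at least halves $h$, so $\rho_{t+1}\le\frac23\rho_t$. The $\rho_t$ therefore sum to at most $4$ over the run, and $y$ loses at most a factor $e^4$.

As $r_t$ decreases, we conclude that for all $t$,
$$\Lambda y_t^2\ge e^{-8}\min\Big(\frac{\zeta^2}{4\Lambda},\ \frac{r_t}9\Big).$$
Together with $F(w_t)-F^*\ge\frac\Lambda2y_t^2$ and (6), this proves (b).

If $\zeta=0$, then $y_t=0$ and (7) is impossible. So $h(u_t)\le0.06\,r_0\,2^{3-t}$ for $t\ge3$, and $f(w_t)-f^*=(\frac14+o(1))\,h(u_t)\le2^{-t}$. For $t\le2$, use $f(0)-f^*=\frac5{16}+o(1)$ and (5). This proves (c). ∎

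## 5 Larger Bundles

A natural remedy is to keep more planes. In Hyperpass with *memory* $m$, the model $R_t$ includes $L_{I_k}$ for all $k$ with $\max(0,t-m)\le k<t$. It still includes the aggregated plane and the current local model. The case $m=1$ is the original algorithm. In this section, ties are broken by the usual rule $I_k=\{i:s_i(\tilde w_k)>0\}$.

**Theorem 2.** *For every $m\ge1$ there are $N,d$ and $c>0$ with the following property. For all $\lambda\in(0,c]$ and $\epsilon\in[0,c]$, there is a training set of $N$ examples in the unit ball of $R^d$ on which Hyperpass with memory $m$ satisfies*
$$f^*-v_t\ge\frac c{1+\lambda t}\quad\text{and}\quad f(w_t)-f^*\ge\epsilon\qquad\text{whenever }\epsilon(1+\lambda t)\le c .$$

Taking $\epsilon=0$ gives one training set on which the gap is $\Omega(1/(1+\lambda t))$ for all $t$. Taking $\epsilon>0$ gives the same rate for the true error, on a training set whose entries depend on $\epsilon$ but whose size does not. Unlike in Theorem 1, we do not claim stability under perturbation.

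*Proof.* Constants in $O(\cdot)$ may depend on $m$.

**The polygon.** Take $n>\max(m,4)$, and let
$$C_j=\big(\tfrac12+\sin\tfrac{2\pi j}n,\ -\cos\tfrac{2\pi j}n,\ 0,\dots,0\big)\in R^n ,$$
with indices modulo $n$. This is a regular polygon with the origin inside. For $1\le j\le m$ we have $\langle C_j,C_{j+1}-C_j\rangle=\pi/n+O(n^{-2})$. We fix $n$ so that these numbers are positive.

Let $P_j=C_j+\kappa e_j$, where $(e_j)$ is the standard basis, and let $D_j=P_{j+1}-P_j$. For small $\kappa>0$ the $P_j$ form a basis of $V=R^n$. For small $\alpha>0$, define $x_1,\dots,x_n\in V$ by $\langle x_i,P_j\rangle=-1/\alpha$ if $i=j$ and $0$ otherwise. All the multipliers $\alpha_i$ will equal $\alpha$. The vertices of $B$ are then the points $P_j$ and $-\frac\alpha{1-\alpha}P_j$, and $h(-P_j)\ge1$.

Let $K_j$ be the set of vectors $AD_j+\nu$ such that $A>0$, $\nu\perp D_j$, and $\langle\nu,P_j\rangle>\langle\nu,P\rangle$ for every vertex $P\ne P_j,P_{j+1}$. This is an open convex cone. Each such $\nu$ is maximized over $B$ on edge $j$, so it is a nonnegative combination of the slopes of that edge. We require
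$$D_{j-1}\in K_j\ \text{ and }\ \langle D_{j-1},D_j\rangle<\|D_j\|^2\ \text{ for all }j,\qquad P_j\in K_j\ \text{ for }1\le j\le m. \tag{8}$$
These strict inequalities hold at $\kappa=\alpha=0$, where each $\nu$ is an outer normal of the polygon. We fix small positive $\kappa$ and $\alpha$ for which they still hold.

**The training set.** Let $\delta$ be small, and let $\Lambda$ be small in terms of $\delta$. Put $G=2+n(1-\alpha)$. Define $w^*=(-\alpha\sum_jP_j,\ Y)$, with $Y>0$ chosen so that $\Lambda\|w^*\|^2=G/\delta$. For a parameter $\tau\in[0,\sqrt\delta]$, put
$$u_1=(\delta P_1,\ \tau\delta Y),\qquad w_1=w^*-u_1,\qquad\tilde w_1=(1+\delta)\,w_1 .$$
Then $\Lambda\langle u_1,w^*\rangle=o(1)$ and $\Lambda\|\tilde u_1\|^2=O(\delta)$.

To $x_1,\dots,x_n$ we add the example
$$x_0=-\Lambda\tilde u_1-(1-\alpha)\sum_{i=1}^nx_i$$
and a set $J$ of $\lceil2G/\delta\rceil$ equal examples with sum $\Lambda w^*-\alpha\sum_{i=1}^nx_i$. The sum of all the examples is $\Lambda\tilde w_1$.

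We have $\langle x_i,w^*\rangle=1$ for $1\le i\le n$, and $\langle x_0,w^*\rangle=2+o(1)$. Whenever $\Lambda\|u\|^2=O(\delta)$ and the $V$-part of $u$ is bounded, the examples of $J$ have margin at most $\frac12+o(1)$. This covers $w^*$ and all the points $w_t,\tilde w_t$ with $t\ge1$ below. In particular $w^*$ is the optimum, and Section 3 applies.

**Iteration 1.** The first cutting plane is $L_{I_0}(w)=N-\Lambda\langle\tilde w_1,w\rangle$, which is positive at $\tilde w_1$. So $\tilde w_1$ is indeed the first minimizer, and $\ell_1=L_{I_0}$. Its state satisfies
$$r_1=1+o(1),\qquad z_1=O(\delta),\qquad\omega<0,\qquad\Lambda\omega^2=O(\delta).$$

At $w_1$, examples $2,\dots,n$ are on the margin, and $s_0,s_1<0$. The left and right derivatives of $F$ there, in the direction $w_1$, are
$$-G+3+o(1)<0\qquad\text{and}\qquad -G+n+2+o(1)=n\alpha+o(1)>0 .$$
So the line search returns $w_1$. Also $I_1=J$.

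**A candidate trajectory.** For $t\ge2$, define $\tilde w_t$ from the model made of $\ell_{t-1}$, the slopes of $P_{t-1}$ and, if $t\le m$, the plane $\ell_1$. Define $u_t$ as the kink of Lemma 3. We will check afterwards that the algorithm follows this trajectory.

By the optimality conditions, $\ell_{t-1}$ and $\ell_1$ may be replaced by one convex combination of them without changing the minimizer or the minimum. Its state $(r,z,\omega)$ has $r\in[r_{t-1},r_1]$ and $z\in[z_1,z_{t-1}]$.

We claim that $z_t=-\theta_tP_{t-1}+A_tD_{t-1}$ with $0<A_t=O(1)$. Indeed,
$$z_1+\theta_tP_{t-1}=P_{t-1}+o(1),$$
and for $t\ge3$, by induction,
$$z_{t-1}+\theta_tP_{t-1}=(1+A_{t-1})D_{t-2}+o(1).$$
By (8) and convexity, $z+\theta_tP_{t-1}\in K_{t-1}$, so Lemma 2 applies. The second condition in (8) keeps $A_t$ bounded.

By (2), $r_t\le r_1$ and $1/r_t\le1/r_{t-1}+O(\Lambda)$, and $r_t$ decreases for $t>m$. Therefore
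$$r_t=\Omega\Big(\frac1{1+\Lambda t}\Big),\qquad r_k\le2r_t\ \text{ for }k\ge t. \tag{9}$$
By Lemma 3(i), $h(u_t)/r_t$ and the steps $\eta_t$ are $O(\delta q^t)$ for some $q<1$ that depends only on $m$.

**Choosing $\tau$.** We have $y_t=(1-\eta_t)y_{t-1}+\eta_tr_t\omega$. This sequence converges uniformly in $\tau$, so its limit $y_\infty$ is continuous in $\tau$. Moreover
$$y_\infty=\pi_ty_t-\chi_tr_t|\omega|,\qquad 1-O(\delta)\le\pi_t\le1,\quad0<\chi_t=O(\delta). \tag{10}$$
Take $t=1$. At $\tau=0$ the limit is negative. At $\tau=\sqrt\delta$ it is at least $\delta^{3/2}Y/2$, so $\Lambda y_\infty^2\ge\delta^2/2$. For any $0\le\epsilon\le\delta^2/(4N)$, we can thus choose $\tau$ such that $y_\infty\ge0$ and $\Lambda y_\infty^2=2N\epsilon$.

Then (10) gives $y_\infty\le y_t\le2y_\infty+O(\delta)\,r_t|\omega|$. Hence
$$f(w_t)-f^*\ge\epsilon,\qquad Q(u_t)\le16N\epsilon+o(r_t). \tag{11}$$

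**The algorithm follows the trajectory.** We have
$$s_0(w)=-r_1-\Lambda\langle\tilde u_1,u\rangle-(1-\alpha)\sum_{i=1}^ns_i(w).$$
For $t\ge2$, the last sum is $r_t\theta_t/\alpha>0$ at $\tilde w_t$ and $O(\delta)$ at $w_t$. So $s_0<0$ at both points.

It follows that the local model at $w_{t-1}$ consists of the slopes of $P_{t-1}$, and that $I_k=J\cup\{k-1\}$ for $k\ge2$, with indices modulo $n$. Since $m<n$, no stored set $I_k$ with $k\ge1$ contains example $t-1$. All these planes are therefore already in the local model. The remaining plane $L_{I_0}=\ell_1$ was included above. Also $\xi_t\ge L_J(\tilde w_t)>0$.

Finally, $h(z_t)\ge1$. By (11) and Lemma 3, the line search stops at the kink as long as $20N\epsilon\le r_t$. By (9), this holds while $\epsilon(1+\lambda t)\le c$, for a small enough $c$.

The theorem now follows from (1), (9) and (11). The case $t=0$ follows from the bounds at $t=1$ by monotonicity. The number of examples and their norms are bounded in terms of $m$, so rescaling to the unit ball changes only $c$. ∎

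## 6 Conclusion

For small $\lambda$, the $O(1/\lambda\epsilon)$ iteration bound of Hyperpass can be improved by at most a constant factor. The bound is attained on four examples with a nondegenerate optimum, and small perturbations of the data do not help. Under the usual tie rule, a fixed number of stored cutting planes leaves the worst-case rate unchanged. We have not tried to optimize the constants. We leave open whether storing several past local models helps, and whether the algorithm terminates on almost every training set in the plane.

## References

1. Shalev-Shwartz, S., Singer, Y., Srebro, N.: Pegasos: Primal estimated sub-gradient solver for SVM. In: ICML 2007, pp. 807–814 (2007)
2. Joachims, T.: Training linear SVMs in linear time. In: KDD 2006, pp. 217–226 (2006)
3. Teo, C.H., Le, Q.V., Smola, A., Vishwanathan, S.V.N.: A scalable modular convex solver for regularized risk minimization. In: KDD 2007, pp. 727–736 (2007)
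4. Franc, V., Sonnenburg, S.: Optimized cutting plane algorithm for support vector machines. In: ICML 2008 (2008)
5. Do, T.-M.-T., Artières, T.: A fast method for training linear SVM in the primal. In: ECML PKDD 2008 (2008)
6. Zhang, X., Saha, A., Vishwanathan, S.V.N.: Lower bounds on rate of convergence of cutting plane methods. In: NIPS 2010 (2010)
7. Saha, A., Zhang, X., Vishwanathan, S.V.N.: Lower bounds for BMRM and faster rates for training SVMs. arXiv:0909.1334 (2009)
8. Canon, M.D., Cullum, C.D.: A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm. SIAM Journal on Control 6, 509–516 (1968)
9. Wolfe, P.: Convergence theory in nonlinear programming. In: Abadie, J. (ed.) Integer and Nonlinear Programming. North-Holland, Amsterdam (1970)
10. Lin, Z., Zhang, Z.: Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480 (2026)
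11. Motzkin, T.S., Schoenberg, I.J.: The relaxation method for linear inequalities. Canadian Journal of Mathematics 6, 393–404 (1954)
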